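# DUALITY AND THE GROWTH OF THE GENERALIZED VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real, stationary, purely nondeterministic time series is said to have exponent $\kappa$ if the standardized generalized variance of $n$ successive observations is $n^{\kappa+o(1)}$. The fractional ARMA models with $|d|<1/2$ have exponent $d^2$ and so fill the range $0\le\kappa<1/4$. It is shown, with no further assumption on the spectral density, that every series with exponent $\kappa<1/4$ has a dual and that the dual has the same exponent. The bound is sharp: for each $\kappa\ge1/4$ there is an invertible series with exponent $\kappa$ whose dual has exponent $\kappa+1$. There is also a second threshold. For an invertible series with exponent $\kappa<1/2$ the generalized variance of the dual is bounded by a power of $n$, while for each $\kappa\ge1/2$ it can grow faster than every power. The first result follows from an extension of the strong Szegő theorem: when $\kappa<1/4$, a series has exponent $\kappa$ if and only if its cepstral coefficients satisfy $\sum_{k\le n}kc_k^2=(\kappa+o(1))\log n$.

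## 1. INTRODUCTION

Consider a real, zero-mean, stationary and purely nondeterministic series with Wold representation $Z_t=\psi(B)A_t$, where $\psi(0)=1$ and ${\rm var}(A_t)=1$. Its spectral density is $f/(2\pi)$, where $f(\lambda)=|\psi(e^{i\lambda})|^2$. The determinant $g_Z(n)$ of the covariance matrix of $Z_1,\ldots,Z_n$ is the standardized generalized variance. The series will be called *invertible* if $1/f$ is integrable. This is exactly the condition for the *dual*, $\ddot Z_t=\psi(B)^{-1}A_t$, to be defined. The cepstral coefficients $c_k$ and the sums $Q(n)$ are given by
$$\psi(z)=\exp\sum_{k\ge1}c_kz^k,\qquad Q(n)=\sum_{k=1}^n kc_k^2. \tag{1}$$
Duality changes the sign of every $c_k$ and leaves $Q(n)$ unaltered.

Finch (1960) found that $g_Z(n)$ and $g_{\ddot Z}(n)$ have a common finite limit for ARMA models. By the sharp form of the strong Szegő theorem (Golinskii and Ibragimov, 1971), the limit is always $\exp Q(\infty)$, whether finite or not. McLeod (1998) proposed the divergence of $g_Z(n)$ as a notion of long-range dependence, and used Finch's result to pass from strongly persistent series to their antipersistent duals.

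When both limits are infinite, it is natural to ask whether a series and its dual diverge at the same rate. Say that $Z_t$ has *exponent* $\kappa\in[0,\infty)$ if
$$\log g_Z(n)/\log n\to\kappa\quad{\rm as}\quad n\to\infty. \tag{2}$$
This holds, for instance, if the error variance of the best linear predictor from $k$ observations is $1+\kappa/k+o(1/k)$. Does the exponent of a series determine that of its dual?

The familiar models suggest that it does. Fractional ARMA (FARMA) models and fractional Gaussian noise have exponent $d^2$ (Inoue, 2008; Chigansky and Kleptsyna, 2025). If $f$ is a smooth positive function times finitely many factors $|e^{i\lambda}-e^{i\omega_j}|^{-2d_j}$, with distinct $\omega_j$ and $|d_j|<1/2$, then the series and its dual both have exponent $\sum d_j^2$, however large this is (Widom, 1973; Deift, Its and Krasovsky, 2014). Bradinoff and Duits (2026) study a wider class defined by a decay condition on Fourier coefficients. All of this work starts from structural assumptions about the series.

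Logarithmic bounds on $\sum_{k\le n}k\phi_{k,k}^2$, where $\phi_{k,k}$ is the partial autocorrelation, are closer to (2). They have been used to control the singular part of the spectral measure (Damanik and Killip, 2004; Simon, 2005, §2.7; Damanik, 2006). The constants $1/4$ and $1/2$ already occur in that work, and the Cauchy–Schwarz estimates (12) and (16) below are modelled on it.

Here nothing is assumed beyond (2) and, where it is needed, invertibility. The answer is summarized in Table I. The exponent is preserved in precisely the range occupied by the FARMA models with $|d|<1/2$.

**Table I.** The dual of a series with exponent $\kappa$.

| Range | Conclusion | Theorems |
|---|---|---|
| $0\le\kappa<1/4$ | The dual exists and has exponent $\kappa$. | 2 |
| $1/4\le\kappa<1/2$ | If the dual exists, $g_{\ddot Z}(n)$ is bounded by a power of $n$. Its exponent can be $\kappa+1$. | 3, 4 |
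| $\kappa\ge1/2$ | The dual can have exponent $\kappa+1$, and $g_{\ddot Z}(n)$ can also outgrow every power of $n$. | 4, 5 |

## 2. GENERALIZED VARIANCE

Functions of $z=e^{i\lambda}$ are regarded as functions of $\lambda$. Integrals over frequency are taken with respect to $d\lambda/(2\pi)$, $\|\cdot\|$ is the corresponding $L^2$ norm, $\hat h(k)$ is a Fourier coefficient, and $|x-y|$ is distance on the circle. The letters $C,c$ denote positive constants independent of the running indices, and $\asymp$ denotes equality up to such constants.

A *spectrum* is an even function $w\ge0$ with $w$ and $\log w$ integrable. Put
$$G_w(n)=\det\big(\hat w(j-k)\big)_{j,k=1}^n,\qquad g_w(n)=G_w(n)\exp\Big(-n\int\log w\Big).$$
Then $g_w$ is unchanged when $w$ is multiplied by a constant, and $g_f=g_Z$. The determinant $G_w(n)$ is defined for any integrable $w\ge0$ and increases with $w$.

The following standard facts may be found in Grenander and Szegő (1984) or Simon (2005, Chapters 1, 2 and 6). Let $\Phi_k$, with $\Phi_k(0)=1$, be the prediction error filter of order $k$, and let $\sigma_k^2\downarrow1$ be its error variance. The autoregressive spectrum $f_k=\sigma_k^2/|\Phi_k|^2$ is smooth and positive, and $\int\log f_k=\log\sigma_k^2$. It has the same autocovariances as $f$ up to lag $k$, and its partial autocorrelations vanish after lag $k$. The orthonormal polynomial of degree $k$ for $f$ has squared modulus $1/f_k$. With $\ell_k=-\log(1-\phi_{k,k}^2)$, the Durbin–Levinson recursion gives
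$$\log g_Z(n)=\sum_{k=0}^{n-1}\log\sigma_k^2=\sum_{k\ge1}\min(k,n)\ell_k, \tag{3}$$
$$|\log(f_k/f_{k-1})|\le\log\frac{1+|\phi_{k,k}|}{1-|\phi_{k,k}|}. \tag{4}$$
The function $1+e_k=\psi\Phi_k/\sigma_k$ has norm $1$ and mean $1/\sigma_k$, so
$$f/f_k=|1+e_k|^2,\qquad\|e_k\|^2=2-2/\sigma_k\le\log\sigma_k^2. \tag{5}$$
For a smooth positive spectrum $v$, the strong Szegő theorem states that
$$\log g_v(n)\ \uparrow\ \sum_{k\ge1}k\,\widehat{\log v}(k)^2\quad{\rm as}\quad n\to\infty. \tag{6}$$
Put $E(m)=\sum_{k\le m}k\ell_k$. By (3), and by (6) applied to $f_m$,
$$\sum_{k\ge1}k\,\widehat{\log f_m}(k)^2=E(m),\qquad E(m)+m\log\sigma_m^2=\log g_Z(m). \tag{7}$$

Given $n$ and a smooth positive spectrum $v$, let $\mathbf p$ be the column vector of the orthonormal polynomials for $v$ of degrees $0,\ldots,n-1$. Then $G_w(n)/G_v(n)=\det\int\mathbf p\mathbf p^*w$.

Let $V_n(\lambda)=\sum_k\varphi(k/n)e^{ik\lambda}$, where $\varphi$ is smooth, even, compactly supported and equal to $1$ on $[-1,1]$. For every $q$,
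$$|V_n(\lambda)|+n^{-1}|V_n'(\lambda)|\le C_q\,n(1+n|\lambda|)^{-q}.$$
Convolution with $V_n$ reproduces $\mathbf p$, so Bessel's inequality in $L^2(v)$ gives
$$|\mathbf p(x)|^2\le\int V_n(x-\cdot)^2/v,\qquad|\mathbf p'(x)|^2\le\int V_n'(x-\cdot)^2/v. \tag{8}$$

**Lemma 1.** *Let $v$ be a smooth positive spectrum, and put $K=v|\mathbf p|^2$, $M=\max K$ and $L=\log g_v(n)$. Let $w$ be a spectrum.*

*(a) If $\log w\in L^2$, then $\log g_w(n)\ge L-6\sqrt{ML}\,\|\log(w/v)\|$.*

*(b) If $w=v|1+\eta|^2$, where $1+\eta\in H^2$ is outer and $\eta(0)=0$, then $\log g_w(n)\le L+12\sqrt{ML}\,\|\eta\|+M\|\eta\|^2$.*

**Proof.** Since $\int K=n$, we have $M\ge n$. Apply (3) and (5) to $v$, normalized so that $\int\log v=0$. Then
$$K-n=2\,{\rm Re}\sum_{k<n}e_k+\Delta,\qquad\Delta=\sum_{k<n}|e_k|^2.$$
The prediction variances decrease, so $\|e_k\|^2\le L/(k+1)$ and $\sum_{k<n}\|e_k\|\le2\sqrt{nL}$. Also $\int\Delta\le L$ and $\Delta\le2K+2n\le4M$, so $\|\Delta\|\le2\sqrt{ML}$. Hence
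$$\|K-n\|\le6\sqrt{ML}. \tag{9}$$

After a unitary change of basis, $\int\mathbf p\mathbf p^*w$ is diagonal. Its entries are then $\int(w/v)|P_k|^2v$, where the probability densities $|P_k|^2v$ add up to $K$. Jensen's inequality and $\log x\le x-1$ give
$$\int K\log(w/v)\le\log\frac{G_w(n)}{G_v(n)}\le\int K(w/v-1).$$
The left inequality says that $\log g_w(n)-L\ge\int(K-n)\log(w/v)$, and (a) follows from (9). In (b) both $\log(w/v)$ and $\eta$ have mean zero, so the right inequality gives
$$\log g_w(n)-L\le2\,{\rm Re}\int(K-n)\eta+\int K|\eta|^2.$$
Now use (9) again. ◇

**Lemma 2.** *For each $a>0$ there are $C$ and $m_0$, depending only on $a$, with the following property. If $m\ge m_0$ and $g_Z(k)\le k^a$ for all $k\ge m$, then for every $n$*
$$\|\log(f/f_m)\|\le Cm^{-1/2}\log m,\qquad\sqrt{Q(n)}\le\sqrt{\log g_Z(m)}+C\sqrt{n/m}\,\log m.$$

**Proof.** By (3), $\phi_{k,k}^2\le a(\log k)/k\le1/4$ for $k\ge m$, if $m_0$ is large. For $k\ge m$ put $r=\log(f_{2k}/f_k)$. By (4) and the Cauchy–Schwarz inequality,
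$$|r|\le4\sum_{k<j\le2k}|\phi_{j,j}|\le4\sqrt{E(2k)}\le C\sqrt{\log k}.$$
Further, $\int e^r=\sigma_k^{-2}\int|\Phi_k|^2f_{2k}=1$ and $\int r=\log(\sigma_{2k}^2/\sigma_k^2)$. Therefore
$$\int(e^r-1-r)\le\log\sigma_k^2\le a(\log k)/k.$$
Since $x^2\le C(1+|x|)(e^x-1-x)$ for real $x$, we obtain $\|r\|^2\le C(\log k)^{3/2}/k$.

By (5), $f_k\to f$ in measure. Summing the norms over $k=m,2m,4m,\ldots$ thus gives the first assertion. The second follows from the first, from (7) and from the triangle inequality, because $c_k=\widehat{\log f}(k)$. ◇

The next theorem carries the strong Szegő theorem over to logarithmically divergent sums.

**Theorem 1.** *Let $0\le\kappa<1/4$. Then $Z_t$ has exponent $\kappa$ if and only if $Q(n)/\log n\to\kappa$. In that case $Z_t$ is invertible and, for each $\epsilon>0$ and $m=\lfloor n^{1+\epsilon}\rfloor$,*
$$\log g_Z(n)\le Q(m)+o(1), \tag{10}$$
$$Q(n)\le\log g_Z(m)+o(1). \tag{11}$$

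**Proof.** It suffices to prove (10) under each of the two conditions, and invertibility under the second. Indeed, in either case $g_Z(n)$ is then bounded by a power of $n$, so Lemma 2 gives (11). Since $g_Z$ and $Q$ are nondecreasing and $\epsilon$ is arbitrary, (10) and (11) yield the other condition.

Fix $\beta$ with $2\sqrt\kappa<\beta<1$. Suppose that a real sequence satisfies $\sum_{i\le k}ia_i^2=(\kappa+o(1))\log k$. Sum the inequality $2|a_i|\le(2/\beta)ia_i^2+\beta/(2i)$, and note that $2\kappa/\beta<\beta/2$. This shows that, for every $\delta>0$,
$$\exp\Big(2\sum_{j<i\le k}|a_i|\Big)\le C_\delta\,k^\delta\Big(\frac{k+1}{j+1}\Big)^\beta,\qquad0\le j\le k,\quad k\ge1. \tag{12}$$
In each case we shall apply Lemma 1 with a spectrum $v$ for which $L=O(\log n)$ and
$$M\le n^{1+o(1)}(m/n)^\beta,\quad\hbox{so that}\quad M/m\le n^{-\epsilon(1-\beta)+o(1)}. \tag{13}$$
Write $\chi_k(z)=\exp\sum_{i\le k}c_iz^i$ and $v_k=|\chi_k|^2$, with $\chi_0=1$ and $\chi_\infty=\psi$. By (6), $\log g_{v_m}(n)\le Q(m)$.

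*Suppose first that $Z_t$ has exponent $\kappa$.* By (3),
$$\log g_Z(j)-(j/k)\log g_Z(k)\le E(k)\le\log g_Z(k),\qquad j\le k.$$
The choice $j=\lfloor k/\log k\rfloor$ shows that $E(k)/\log k\to\kappa$. So (12) holds for $a_i=\sqrt{\ell_i}\ge|\phi_{i,i}|$. The right side of (4) is $2|\phi_{k,k}|+O(\phi_{k,k}^2)$, and $\sum\phi_{k,k}^2<\infty$. Hence $f_m/f_j\le C_\delta m^\delta\{m/(j+1)\}^\beta$ for $j\le m$.

Take $v=f_m$ and $w=v_m$. Then $K=\sum_{j<n}f_m/f_j$, which gives (13). By (7),
$$L=\log g_Z(n)-n\log\sigma_m^2=\log g_Z(n)-o(1).$$
The Fourier coefficients of $\log(v_m/f_m)$ are those of $\log(f/f_m)$ for $|k|\le m$, and those of $-\log f_m$ otherwise. By Lemma 2 and (7),
$$\|\log(v_m/f_m)\|^2\le\|\log(f/f_m)\|^2+2E(m)/m\le C(\log m)^2/m.$$
Lemma 1(a) and (13) now give $\log g_{v_m}(n)\ge\log g_Z(n)-o(1)$, and (10) follows.

*Suppose next that $Q(n)/\log n\to\kappa$.* Taking $a_i=c_i$ shows that both $v_k/v_j$ and $v_j/v_k$ are bounded by the right side of (12). Let $1\le j\le k<l\le2k$. Since $|e^x-e^y|\le\max(|e^x|,|e^y|)\,|x-y|$ for complex $x,y$,
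$$\|(\chi_l/\chi_j)^{\pm1}-(\chi_k/\chi_j)^{\pm1}\|^2\le C_\delta k^\delta(k/j)^\beta\sum_{k<i\le l}c_i^2\le C_\delta k^{2\delta-1}(k/j)^\beta.$$
Take $2\delta<1-\beta$ and sum the norms over dyadic blocks. Since $\delta$ can be arbitrarily small,
$$\sup_{j\le l\le\infty}\|(\chi_l/\chi_j)^{\pm1}-1\|^2\le j^{-1+o(1)}. \tag{14}$$
The case $l=\infty$ is included because the dyadic sequences are Cauchy in $H^2$, and their Taylor coefficients converge to those of $(\psi/\chi_j)^{\pm1}$. In particular $1/\psi\in H^2$, so $Z_t$ is invertible.

Next, $|(\log v_j)'|\le2\sum_{i\le j}i|c_i|\le2j\sqrt{Q(j)}$. Given $x\ne y$, let $j=\min(n,\lfloor1/|x-y|\rfloor)$. Then
$$|\log v_j(x)-\log v_j(y)|\le2\sqrt{Q(n)}=o(\log n),\qquad\frac{n+1}{j+1}\le2(1+n|x-y|).$$
Comparing $v_n$ with $v_j$ at both points by (12), we obtain, uniformly in $x$ and $y$,
$$v_n(x)/v_n(y)\le n^{o(1)}(1+n|x-y|)^2. \tag{15}$$

Now take $v=v_m$, so that $L\le Q(m)$. We have $1/v_m\le(2+2|\chi_n/\chi_m-1|^2)/v_n$. By (8), (15) and (14),
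$$K(x)\le n^{o(1)}\,\frac{v_m(x)}{v_n(x)}\big(n+n^2\|\chi_n/\chi_m-1\|^2\big)\le n^{1+o(1)}(m/n)^\beta,$$
which is (13). Apply Lemma 1(b) with $w=f$ and $\eta=\psi/\chi_m-1$. By (14), $\|\eta\|^2\le m^{-1+o(1)}$, so both error terms tend to zero. This proves (10). ◇

For example, let $f$ be proportional to $|1-e^{i\lambda}|^{-2d}e^{h(\lambda)}$ with $|d|<1/2$. Then $c_k=d/k+\hat h(k)$, so the exponent is $d^2$ whenever $\sum_{k\le n}k\hat h(k)^2=o(\log n)$. The function $h$ need not be continuous or bounded.

## 3. DUALITY

The cepstral condition in Theorem 1 does not distinguish a series from its dual. This leads to a form of Finch's theorem for divergent generalized variances.

**Theorem 2.** *Let $Z_t$ have exponent $\kappa<1/4$. Then $Z_t$ is invertible and its dual has exponent $\kappa$. Moreover, for each $\epsilon>0$,*
$$g_{\ddot Z}(n)\le(1+o(1))\,g_Z(\lfloor n^{1+\epsilon}\rfloor),\qquad g_Z(n)\le(1+o(1))\,g_{\ddot Z}(\lfloor n^{1+\epsilon}\rfloor).$$

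**Proof.** By Theorem 1 the dual exists and $Q(n)/\log n\to\kappa$. The dual has the same $Q(n)$, so Theorem 1 applies to it too. The inequalities follow by combining (10) for one series with (11) for the other, using $\sqrt{1+\epsilon}-1$ in place of $\epsilon$. ◇

For slow divergence the inequalities give full asymptotic equivalence. Thus $g_Z(n)\sim c(\log n)^a$, with $a\ge0$, implies $g_{\ddot Z}(n)\sim c(\log n)^a$. The case $a=0$ contains Finch's result.

Since the series is real, the estimate (12) can be improved away from the frequencies $0$ and $\pi$. The next lemma allows these two frequencies to be treated separately.

**Lemma 3.** *Let $v$ be a smooth positive spectrum. Suppose that $0\le w\le v+\rho_0+\rho_1+\rho_2$, where the $\rho_j$ are nonnegative and integrable. Then for any points $x_1,x_2$,*
$$\log\frac{G_w(n)}{G_v(n)}\le\int|\mathbf p|^2\rho_0+\sum_{j=1}^2\Big\{\log\Big(1+2|\mathbf p(x_j)|^2\int\rho_j\Big)+2\int|\mathbf p-\mathbf p(x_j)|^2\rho_j\Big\}.$$

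**Proof.** The ratio is at most $\det(I+\sum_j\int\mathbf p\mathbf p^*\rho_j)$. For $j=1,2$ put $\mathbf a=\mathbf p(x_j)$ and use
$$\mathbf p\mathbf p^*\le2\mathbf a\mathbf a^*+2(\mathbf p-\mathbf a)(\mathbf p-\mathbf a)^*.$$
On nonnegative definite matrices, $X\mapsto\log\det(I+X)$ is increasing, subadditive and at most ${\rm tr}\,X$. It equals $\log(1+{\rm tr}\,X)$ when $X$ has rank one. ◇

**Theorem 3.** *Let $Z_t$ be invertible, with $\limsup\log g_Z(n)/\log n<1/2$. Then $g_{\ddot Z}(n)=O(n^a)$ for some finite $a$.*

**Proof.** By Lemma 2, $\limsup Q(n)/\log n<1/2$. This condition is shared by the dual. It is therefore enough to show that any series satisfying it has a generalized variance of polynomial growth. Let $f,\psi,\chi_k,v_k$ refer to such a series.

Choose $\beta\in(0,1)$ with $Q(k)\le\frac12\beta^2\log k+C$. Splitting the sum at $j=1/|\sin\lambda|$ and summing by parts gives $\sum_{j\le k}j^{-1}\cos2j\lambda\le C-\log|\sin\lambda|$. Hence
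$$|\log v_k(\lambda)|\le\frac{Q(k)}\beta+\beta\sum_{j\le k}\frac{\cos^2j\lambda}j\le\beta\log k-\tfrac12\log|\sin\lambda|+C. \tag{16}$$
On $\Omega=\{|\sin\lambda|\ge n^{-4}\}$ we therefore have $v_k^{\pm1}\le Cn^2k^\beta$. As in the proof of (14),
$$\int_\Omega|\chi_l^{\pm1}-\chi_k^{\pm1}|^2\le Cn^2k^{\beta-1}\log(2k),\qquad k<l\le2k.$$
Also $\sum c_k^2<\infty$, so $\chi_k\to\psi$ in measure. Summing the norms over dyadic blocks gives, for $m\ge2$,
$$\int_\Omega1/v_m\le Cn^2,\qquad\int_\Omega|\psi-\chi_m|^2\le Cn^2m^{\beta-1}\log m. \tag{17}$$

A polynomial $P$ of degree less than $n$ satisfies $\max|P|\le n\int|P|$. The complement of $\Omega$ has measure $O(n^{-4})$, so $\max|P|\le2n\int_\Omega|P|$ for large $n$. By (17) and the Cauchy–Schwarz inequality, $\max|P|^2\le Cn^4\int|P|^2v_m$. For $v=v_m$ this gives $|\mathbf p|^2\le Cn^4$ and, by Bernstein's inequality, $|\mathbf p'|^2\le Cn^6$.

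Let $m=n^q$ with an integer $q>7/(1-\beta)$. Let $\rho_0$ equal $n|\psi-\chi_m|^2$ on $\Omega$ and zero elsewhere. Let $\rho_1,\rho_2$ be the restrictions of $f$ to the two omitted arcs, centred at $x_1=0$ and $x_2=\pi$. Then
$$f\le(1+1/n)(v_m+\rho_0+\rho_1+\rho_2).$$
In Lemma 3 the first term is $O(n^7m^{\beta-1}\log m)=o(1)$. Each logarithm is at most $\log(Cn^4)$, and each remaining integral is $O(n^6n^{-8})$. Thus
$$g_f(n)\le Cn^8g_{v_m}(n)\le Cn^8e^{Q(m)}\le Cn^{8+q/2}.\quad\diamondsuit$$

## 4. SHARPNESS OF THE THRESHOLDS

The examples have a spectral pole whose frequency changes with the scale of observation. For $s\ge1$ let
$$\mathcal P_s(\lambda)=\sum_ke^{-|k|/s}e^{ik\lambda}=\frac{\sinh(1/s)}{\cosh(1/s)-\cos\lambda}.$$
Let $1\le N_1<N_2<\cdots$ be real numbers with $N_{i+1}/N_i\to\infty$. For each $i$ let $\nu_i$ be a symmetric positive measure on the circle with finitely many atoms. Assume that its total mass is at most a constant $D$, that the squares of its masses add up to $\kappa$, and that its atoms are at least $c/N_i$ apart. Set $\nu(s)=\nu_i$ for $N_i\le s<N_{i+1}$ and $\nu(s)=0$ for $s<N_1$. Define
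$$\log w_n=\int_1^n\mathcal P_s*\nu(s)\,\frac{ds}{s^2},\qquad w=w_\infty,\qquad t_n=w/w_n. \tag{18}$$
Then $w_n\ge1$, $t_n\ge1$ and $\int\log t_n\le D/n$. In particular $1/w$ is a bounded spectrum. If $w$ is integrable, then
$$g_w(n)/g_{w_n}(n)\asymp G_w(n)/G_{w_n}(n). \tag{19}$$
Since $0\le\mathcal P_s\le3s$ and $|\mathcal P_s'|\le2s^2$, the values of $\log w_n$ at $x$ and $y$ differ by at most $3D\int_1^n\min(1/s,|x-y|)\,ds$. Hence
$$w_n(x)/w_n(y)\le C(1+n|x-y|)^{3D}. \tag{20}$$

**Lemma 4.** *Both $g_{1/w}(n)$ and $g_{w_n}(n)$ equal $n^{\kappa+o(1)}$.*

**Proof.** For $k\ge1$ let $b_k$ and $b_{k,n}$ be the Fourier coefficients of $\log w$ and $\log w_n$. From (18),
$$|b_k|\le D/k,\qquad|b_{k,n}|\le De^{-k/n}/k,\qquad|b_k-b_{k,n}|\le D/n. \tag{21}$$
If $\nu_i$ has masses $d_\omega$ at the points $\omega$, and $N_i\le k<N_{i+1}$, then
$$kb_k=\sum_\omega d_\omega e^{ik\omega}+O(e^{-k/N_i}+k/N_{i+1}).$$
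The error terms contribute $O(1)$ to $\sum kb_k^2$ over this block or any initial part of it. So do the products from distinct atoms, by summation by parts. There are $o(\log n)$ blocks below $n$, so $\sum_{k\le n}kb_k^2=(\kappa+o(1))\log n$.

By (21), $\sum_{k\le j}k(b_{k,n}^2-b_k^2)=O(1)$ uniformly for $j\le n$, and $\sum_{k>n}kb_{k,n}^2=O(1)$. So (6) bounds $g_{w_n}(k)$ and $g_{1/w_n}(k)$ by $n^{\kappa+o(1)}$, uniformly in $k$. Since $1/w\le1/w_n$, we also have $g_{1/w}(n)\le e^Dg_{1/w_n}(n)$. This proves both upper bounds.

For large $n$, Lemma 2 now applies to the spectra $1/w$ and $w_n$ with $m=n$ and $a=\kappa+1$. Applied to the first $\lfloor n^{1-\epsilon}\rfloor$ cepstral coefficients, it gives the lower bound $n^{(1-\epsilon)\kappa-o(1)}$ for every $\epsilon\in(0,1)$. ◇

**Lemma 5.** *Suppose that $w$ is integrable, and fix $J$. Let $x_1,\ldots,x_J$ be at least $n^{-1/2}$ apart, let $I_j=\{|\lambda-x_j|\le1/n\}$, and put $\mu_j=n\int_{I_j}t_n$. Then for large $n$,*
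$$G_w(n)\ge c^J\mu_1\cdots\mu_J\,G_{w_n}(n).$$

**Proof.** Let $W_j$ equal $w$ on $I_1\cup\cdots\cup I_j$ and $w_n$ elsewhere, so that $w_n=W_0\le\cdots\le W_J\le w$. The eigenvalues of the Toeplitz matrix of $W_j$ relative to that of $W_{j-1}$ are all at least $1$. So for any nonzero polynomial $P$ of degree less than $n$,
$$\frac{G_{W_j}(n)}{G_{W_{j-1}}(n)}\ge\frac{\int|P|^2W_j}{\int|P|^2W_{j-1}}.$$
Fix an integer $q>3D+1$, let $l=\lfloor n/q\rfloor$, and take $P=(l^{-1}\sum_{k=0}^{l-1}e^{ik(\lambda-x_j)})^q$. Then $|P|\ge c$ on $I_j$, and $|P|\le C(1+n|\lambda-x_j|)^{-q}$ everywhere. By (20), the numerator is at least $c\,w_n(x_j)\mu_j/n$. The denominator is at most $Cw_n(x_j)/n+Cn^{-q}\int w$, which is $O(w_n(x_j)/n)$ because $w_n\ge1$. Now multiply over $j$. ◇

An atom of mass $d$ at $\omega$, present for $a\le s<b$, contributes to $w$ the factor $u_{a,b}(\lambda-\omega)^{2d}$, where
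$$u_{a,b}(\lambda)=\Big(\frac{\cosh(1/a)-\cos\lambda}{\cosh(1/b)-\cos\lambda}\Big)^{1/2}\asymp\frac{a^{-1}+|\lambda|}{b^{-1}+|\lambda|}.$$
Uniformly for $1\le a\le b\le\infty$,
$$1\le u_{a,b}(\lambda)\le\min\{2b/a,\ 1+C(a\lambda)^{-2}\}. \tag{22}$$
For finite $b$ it follows that
$$\int_{|\lambda|\le1/a}u_{a,b}\asymp\frac{1+\log(b/a)}a,\qquad\int(u_{a,b}-1)\le C\,\frac{1+\log(b/a)}a. \tag{23}$$

In both examples, $\nu^0$ is a fixed measure with mass $d\in[0,1/2)$ at each point of a finite symmetric set $S\subset[-2,-1]\cup[1,2]$. The sum $|S|d^2$ of its squared masses can be given any nonnegative value.

**Theorem 4.** *For every $\kappa\ge1/4$ there is an invertible series with bounded spectral density and exponent $\kappa$ whose dual has exponent $\kappa+1$.*

**Proof.** Let $r_1=3$, $r_{i+1}=e^{r_i}$, $N_0=1$ and $N_i=r_iN_{i-1}$. Then $\log N_{i-1}=o(\log N_i)$. Choose $|S|d^2=\kappa-1/4$, and let $\nu_i$ be $\nu^0$ together with a mass $1/2$ at $i\pi$. The extra atom thus alternates between $\pi$ and $0$. By Lemma 4, the series with spectrum proportional to $1/w$ has exponent $\kappa$.

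Write $u_i=u_{N_i,N_{i+1}}$ and $U_i=u_iu_{i+2}u_{i+4}\cdots$. By (22) and (23), $u_i\le2r_{i+1}$ and $\int(u_i-1)\le C/N_{i-1}$. Telescoping the product gives
$$\int(U_i-1)\le\sum_{j\ge0}\frac C{N_{i+2j-1}}\prod_{l=0}^{j-1}2r_{i+2l+1}\le\frac C{N_{i-1}}\sum_{j\ge0}(2/3)^j. \tag{24}$$
Now
$$w(\lambda)=U_1(\lambda-\pi)\,U_2(\lambda)\prod_{\omega\in S}u_{N_1,\infty}(\lambda-\omega)^{2d}.$$
Each factor is integrable. Since $U_i\le u_{N_i,\infty}$, each is also bounded outside any neighbourhood of its own pole. So $w$ is integrable and the series is invertible.

Let $N_i\le n<N_{i+1}$, $x_1=i\pi$ and $x_2=(i+1)\pi$, and define $I_j$ and $\mu_j$ as in Lemma 5. Then
$$t_n(\lambda)=(u_{n,N_{i+1}}U_{i+2})(\lambda-x_1)\;U_{i+1}(\lambda-x_2)\prod_{\omega\in S}u_{n,\infty}(\lambda-\omega)^{2d}.$$
The factor centred at $x_j$ is at most $u_{n,\infty}(\lambda-x_j)$. Hence $t_n\le C/(n|\lambda-x_j|)$ on $I_j$. Also, by (22) and since $2d<1$, the integral of $t_n-1$ outside $I_1\cup I_2$ is $O(1/n)$.

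Take $v=w_n$. By (8) and (20), $w_n|\mathbf p|^2\le Cn$ and $w_n|\mathbf p'|^2\le Cn^3$, and $w_n\asymp w_n(x_j)$ on $I_j$. Apply Lemma 3, with $\rho_j$ the restriction of $w$ to $I_j$ and $\rho_0$ the restriction of $w-w_n$ to the rest of the circle. The estimates just given show that
$$\int|\mathbf p|^2\rho_0\le C,\qquad|\mathbf p(x_j)|^2\int\rho_j\le C\mu_j,\qquad\int|\mathbf p-\mathbf p(x_j)|^2\rho_j\le Cn^3\int_{I_j}|\lambda-x_j|^2t_n\le C.$$
Since $\mu_j\ge1/\pi$, these bounds, together with Lemma 5 and (19), yield
$$g_w(n)\asymp\mu_1\mu_2\,g_{w_n}(n).$$

It remains to evaluate $\mu_1\mu_2$. By (22) and (24), $n\int u_{n,N_{i+1}}(U_{i+2}-1)\le C$. So (23) gives $\mu_1\asymp1+\log(N_{i+1}/n)$. Also $\mu_2\asymp n/N_i$, the upper bound coming from (24) and the lower bound from (23) applied to $u_{i+1}$. Thus
$$\mu_1\mu_2\asymp n\,\frac{1+\log(N_{i+1}/n)}{N_i}.$$
Since $\log(N_{i+1}/N_i)=N_i/N_{i-1}$, this is at most $Cn$. If $n\le\sqrt{N_iN_{i+1}}$, it is at least $cn/N_{i-1}=n^{1-o(1)}$. Otherwise $\log N_i=o(\log n)$, and it is at least $cn/N_i=n^{1-o(1)}$. Lemma 4 now gives $g_w(n)=n^{\kappa+1+o(1)}$. ◇

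The dual in this example has $Q(n)/\log n\to\kappa$ but exponent $\kappa+1$. So the equivalence in Theorem 1 also fails for every $\kappa\ge1/4$.

**Theorem 5.** *For every $\kappa\ge1/2$ there is an invertible series with bounded spectral density and exponent $\kappa$ for which $\log g_{\ddot Z}(n)/\log n\to\infty$.*

**Proof.** Let $N_1=8$ and $N_{i+1}=N_i\exp(2^{-i}N_i)$, so that $N_i\ge8^i$. Choose $|S|d^2=\kappa-1/2$, and let $\nu_i$ be $\nu^0$ together with masses $1/2$ at $\pm2^{-i}$. By Lemma 4, the series with spectrum proportional to $1/w$ has exponent $\kappa$.

Put $u_i=u_{N_i,N_{i+1}}$. By (23), $\int(u_i-1)\le C2^{-i}$. The arcs of radius $2^{-i-2}$ about the points $\pm2^{-i}$ are disjoint and lie in $|\lambda|\le5/8$. Outside its own arc, $u_i(\lambda\mp2^{-i})$ is at most $1+C16^{-i}$, by (22). So $w\le Cu_i(\lambda\mp2^{-i})$ on the arc about $\pm2^{-i}$. Off all the arcs, $w$ is at most a constant times the integrable factor contributed by $\nu^0$. Hence $w$ is integrable.

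Fix $J$. For $N_i\le n<N_{i+1}$ take $x_j=2^{-i-j}$, $j=1,\ldots,J$. Since $2^i\le n^{1/3}$, these points are at least $n^{-1/2}$ apart for large $n$. Also $t_n(\lambda)\ge u_{i+j}(\lambda-x_j)$, so (23) gives $\mu_j\ge cn2^{-i-j}\ge n^{1/2}$ for large $n$. By Lemma 5, (19) and $g_{w_n}(n)\ge1$, we get $\liminf\log g_w(n)/\log n\ge J/2$. Since $J$ is arbitrary, the theorem follows. ◇

## 5. CONCLUDING REMARKS

Theorems 1 and 2 give a quantitative form to the notion of long-range dependence in McLeod (1998). For a series with exponent $\kappa<1/4$, the number $\sqrt\kappa$ plays the part of $|d|$. It is defined by the prediction errors alone, it can be read from the cepstrum, and it is shared by the dual.

Theorems 4 and 5 show why this stops at $1/4$. A peak of the form $1/|\lambda|$ can hold a mass far larger than its width. It then acts on the generalized variance like a spectral line, long before the record is able to resolve it. The corresponding trough in the reciprocal spectrum has little effect until it is resolved. A peak and its trough eventually contribute equally, as Finch's theorem requires, but a succession of peaks keeps one series permanently ahead of the other. Resolving such a trough adds $1/4$ to the exponent at the frequencies $0$ and $\pi$. Elsewhere it adds $1/2$, because troughs then occur in pairs.

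The set of all possible pairs of exponents of a series and its dual has not been determined here. In particular, the best power in Theorem 3 for $1/4\le\kappa<1/2$ is left open.
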